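# Averaging to Optimality: Policy Averaging, with an Application to the Lost-Sales Inventory Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that policy averaging can reach the dynamic optimum of the multi-period newsvendor problem with lost sales and a lead time. Demands and forecasts may follow any exogenous process with finite mean demands. Orders are divisible and have no fixed cost, holding costs are nonnegative and positive in the last period, and lost-sales penalties do not increase over time. Let $\rho-1$ be the largest ratio between the total holding cost of a unit that never sells and the penalty for a lost sale.

We construct $O((\rho/\varepsilon)^3)$ cost-balancing policies whose equal-weight average has expected cost at most $1+\varepsilon$ times the optimum. This number does not depend on the lead time or the demand process, and it depends on the horizon only through $\rho$. For bounded demands and fixed $\rho$ and $\varepsilon$, a conditional simulator implements the average in polynomial time, up to an inverse-polynomial additive error.

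We also prove limits that hold with a lead time of one period. The classical dual-balancing policy can exceed the optimal cost by a factor exponential in the horizon. Moreover, no policy that nests forecasts to a fixed depth has a guarantee independent of $\rho$.

**OR/MS Subject Classification:** Inventory/production: lost sales, approximations; Stochastic decision making.

## 1 Introduction to Averaging Dynamic Policies

Guarantees for inventory control with lost sales and a lead time are of two kinds. *Structural approaches* assume independent demands or a particular time series model, and use that assumption to analyze a simple rule. *Simulation-based approaches* allow arbitrary dependence, but control an additive error on the scale of total volume. When forecasts are good, the cost of mismatch between supply and demand is a small fraction of that volume, and such a bound says little. We are not aware of an earlier approximation ratio for this model that holds for every demand process.

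Cui, Hall, Shi and Su (2025) propose ordering a weighted average of the recommendations of several *candidate policies*. They study a single period and name inventory carryover as a direction for further work. For i.i.d. demand, they observe that two wrong candidates can be combined into the optimal order, because signed weights span the real line. A dynamic policy is a function of the entire history, so that spanning argument is unavailable. We ask whether a short list of simple candidates can nevertheless be averaged into a nearly optimal dynamic policy.

The answer is yes. Each of our candidates solves one equation in one variable per period, which equates an expected cost of ordering too much with an expected cost of ordering too little. The candidates differ in their *bands*. A band specifies, for every scenario, how much surplus and shortage the candidate may ignore. Bands are widened to include the outcomes of earlier candidates and are periodically contracted. The decision maker orders the plain average of the candidates' orders.

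The construction draws on inventory theory and on graph algorithms. Marginal cost accounting and balancing are due to Levi et al. (2007). We view a balancing policy as a maximal matching between holding costs and shortage costs. Repeated maximal matchings are known to yield nearly maximum matchings (McGregor, 2005; Assadi et al., 2021), and our ranked bands play a role similar to the labels of Goldberg and Tarjan (1988). Iteratively reconciling scenario-wise targets with implementable decisions goes back to Rockafellar and Wets (1991). Our proofs are self-contained.

Our results use the cost assumptions of Section 2 and the cost ratio $\rho$ defined there.

1. One candidate has cost at most $2\rho$ times the optimum, for every demand process and lead time (Proposition 1).
2. An average of $O((\rho/\varepsilon)^3)$ candidates has cost at most $1+\varepsilon$ times the optimum (Proposition 2). This is the main result. For bounded demands, Proposition 3 implements it by simulation, with an additional additive error.
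3. Among policies that use only demand forecasts, the factor $2\rho$ is best possible up to $O(\log\rho)$. Dual-balancing can lose a factor $2^T-1$ over $T$ periods when $\rho=5$ (Proposition 4).
4. Any guarantee independent of $\rho$ requires forecasts of forecasts, nested to a depth of order at least $\log\log\rho$ (Proposition 5).

Section 2 gives the model and reviews earlier approaches. Section 3 constructs and analyzes the average, and Section 4 gives the lower bounds. Section 5 treats capacities and long horizons. Section 6 concludes. All proofs are in the Appendix.

## 2 Policies for the Lost-Sales Problem

Orders are placed at times $t=1,\dots,T$. The information available at time $t$ is $\mathcal F_t$, and we write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The filtration is exogenous: it may contain past demands and any covariates, but it does not depend on the orders. A *policy* is an adapted sequence of integrable orders $q_t\ge0$.

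Order $q_t$ arrives after a lead time $L$. We index each period by the order that arrives in it, so $d_t\geq 0$ is the demand in calendar period $t+L$. The stock $I_0\ge0$ that remains just before the first arrival may be random. The variables $I_0,d_1,\dots,d_T$ are integrable, and their joint law with the filtration is otherwise arbitrary. Thus the lead time enters only through what $\mathcal F_t$ reveals.

Inventory evolves as $I_t=(I_{t-1}+q_t-d_t)^+$, and the expected cost is
$$J=\mathbb E\sum_{t=1}^T\big[h_tI_t+p_t(d_t-I_{t-1}-q_t)^+\big].$$
We assume throughout that $h_t\ge0$, $h_T>0$ and $p_1\ge\dots\ge p_T>0$. The infimum of $J$ over all policies is $\mathrm{OPT}$.

**Definition 1 (Cost ratio).**
$$\rho=1+\max_t\frac{h_t+\dots+h_T}{p_t}.$$

For $T=1$, $\rho$ is the reciprocal of the newsvendor critical ratio. For constant costs, $\rho=1+hT/p$, which does not change if a fixed season is reviewed more often. For constant costs discounted by a factor $\gamma<1$, we have $\rho\le1+h/((1-\gamma)p)$ for every horizon.

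### 2.1 Structural approaches

The model goes back to Karlin and Scarf (1958), and Zipkin (2008) describes its convexity structure. For i.i.d. demand, base-stock policies are asymptotically optimal as the penalty grows (Huh et al., 2009), and constant-order policies are asymptotically optimal as the lead time grows (Goldberg et al., 2016). Chen et al. (2014) give an additive approximation scheme for a fixed lead time and independent demands. Tong and Xu (2026) improve asymptotic guarantees for a continuous-review version.

When unmet demand is backlogged, a factor of 2 is available for arbitrarily correlated demands (Levi et al., 2007; Truong, 2014). The closest work to ours is Levi, Janakiraman and Nagarajan (2008). Their *dual-balancing* policy for lost sales equates the expected lifetime holding cost of the units ordered with the expected lost-sales cost in the period when those units arrive. They prove a factor of 2 for a class of processes that includes independent demands and certain autoregressive models. Section 4 shows that a restriction of this kind is necessary.

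### 2.2 Simulation-based approaches

Chen and Goldberg (2018) solve general optimal stopping problems to a given additive accuracy, using nested simulation whose depth is independent of the horizon. Cetin et al. (2025) obtain additive error $\varepsilon T$ for normalized online packing problems with general correlations, and discuss related gradient methods for multistage convex programs. In these methods, the depth grows polynomially in the inverse of the additive error.

We measure depth by the following hierarchy, which is essentially that of Hoover and Keisler (1984).

**Definition 2 (Order of a policy).** Let $X^0=(I_0,d_1,\dots,d_T)$. For $k\ge1$, let $f^k_t$ be the conditional law of $X^{k-1}$ given $\mathcal F_t$, and let $X^k=(X^{k-1},f_1^k,\dots,f_T^k)$. A policy *has order $k$* if $q_t$ is a function of the cost parameters, of $f^k_1,\dots,f^k_t$ and of independent randomization, and the same function is used for every demand process.

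An order-1 policy knows the full conditional distribution of demand. An order-2 policy also knows how that forecast may be revised. Dual-balancing has order 1, and a fixed average of order-$k$ policies has order $k$.

## 3 Policy Averaging for the Lost-Sales Problem

We first rewrite the cost. Define
$$Y_t=q_1+\dots+q_t,\qquad D_t=d_1+\dots+d_t-I_0,$$
$$\Delta_t=D_t-Y_t,\qquad \Lambda_t=\max(0,\Delta_1,\dots,\Delta_t),$$
with $Y_0=\Lambda_0=0$. By induction, $\Lambda_t$ is the total demand lost through period $t$, and $I_t=\Lambda_t-\Delta_t$.

Each period $t$ has two *accounts* $e$, and we write $t(e)=t$ for both.

- The *holding account* has weight $w_e=h_t$ and endpoints $(\Delta_e,\Lambda_e)=(\Delta_t,\Lambda_t)$.
- The *penalty account* has weight $w_e=p_t-p_{t+1}$, where $p_{T+1}=0$, and endpoints $(\Delta_e,\Lambda_e)=(0,\Lambda_t)$.

For random variables $Z_e$ indexed by accounts, put $\langle Z\rangle=\mathbb E\sum_ew_eZ_e$. Let $P$ be the expected lost-sales cost of the policy. Summation by parts shows that $P$ is the contribution of the penalty accounts to $\langle\Lambda\rangle$, and that
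$$J=\langle\Lambda-\Delta\rangle,\qquad \langle\Lambda\rangle\le\rho P. \tag{1}$$
The inequality holds because a unit lost in period $t$ contributes $p_t+h_t+\dots+h_T\le\rho p_t$ to $\langle\Lambda\rangle$.

Since $\Lambda_t$ is convex in the orders and $\Delta_t$ is affine, $J$ is convex. Hence the average of several policies costs no more than the mean of their costs. Here each candidate keeps its own virtual inventory, and only the orders are averaged.

### 3.1 The candidate policies

**Definition 3 (Band).** A band is a family of integrable random variables $(\alpha_e,\beta_e)$, with $\beta_e\ge0$ on all accounts and $\alpha_e=0$ on penalty accounts. It need not be adapted. We write $\alpha_s$ for the value on the holding account of period $s$.

A policy *violates* a band by $(\alpha_e-\Delta_e)^+$ through overordering, and by $(\Lambda_e-\beta_e)^+$ through underordering.

**Procedure 1. [Balancing policy for a band]** At time $t$, given the earlier orders:

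1. For $y\ge Y_{t-1}$, compute the new violations caused by choosing $Y_t=y$:
$$O_t(y)=\mathbb E_t\sum_{s\ge t}h_s\big[(y-D_s+\alpha_s)^+-(Y_{t-1}-D_s+\alpha_s)^+\big],$$
$$U_t(y)=\mathbb E_t\sum_{e:\,t(e)\ge t}w_e\big(D_t-y-\max(\Lambda_{t-1},\beta_e)\big)^+ .$$
2. Let $Y_t$ be the smallest $y\ge Y_{t-1}$ with $O_t(y)=U_t(y)$.

Both functions are continuous. The function $O_t$ increases from zero to infinity, and $U_t$ is nonnegative and nonincreasing, so the root exists. It is integrable because $h_T>0$ and $O_t(Y_t)\le U_t(Y_{t-1})$.

The *imbalance* of any policy with respect to a band is
$$\xi=\sum_t\mathbb E\,|O_t(Y_t)-U_t(Y_t)|,$$
which is zero for Procedure 1. Given a comparison policy, marked by a star, we split each violation into the part that the comparison policy also commits and the remainder:
$$O^{\rm in}=\langle(\alpha-\Delta\vee\Delta^*)^+\rangle,\qquad O^{\rm out}=\langle(\alpha\wedge\Delta^*-\Delta)^+\rangle,$$
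$$U^{\rm in}=\langle(\Lambda\wedge\Lambda^*-\beta)^+\rangle,\qquad U^{\rm out}=\langle(\Lambda-\Lambda^*\vee\beta)^+\rangle .$$
Here $\vee$ and $\wedge$ denote maximum and minimum.

**Proposition 1.** *If a policy has imbalance $\xi$ with respect to a band, then for every comparison policy,*
$$O^{\rm out}\le U^{\rm in}+\xi,\qquad U^{\rm out}\le O^{\rm in}+\xi. \tag{2}$$
*The balancing policy for the band $\alpha=\beta=0$ has order 1 and satisfies $J\le2\rho\,\mathrm{OPT}$.*

**Remark 1.** The zero band gives a different policy from dual-balancing. It charges every lost sale in advance for all the holding cost that the loss could later cause, and it charges holding directly only when cumulative supply exceeds cumulative demand. The comparison in (2) then depends only on the sign of $Y_t-Y_t^*$, which is known at time $t$. The sign of $I_t-I_t^*$ generally is not.

### 3.2 The average

Fix an integer $n\ge2$. For each account we maintain two sorted lists of random variables,
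$$\alpha^1\ge\dots\ge\alpha^{n+3},\qquad\beta^1\ge\dots\ge\beta^{n+3}.$$
All operations on the lists are performed separately for each account and scenario.

**Procedure 2. [Averaging of balancing policies]**

1. Set all entries of all lists to zero.
2. Repeat the following *round* $n(n+3)$ times.

   (a) *Widen.* For each level $m=2,\dots,n+1$, do the following twice. Take as a new candidate the balancing policy for the band $(\alpha^{m+1},\beta^m)$. Using its endpoints, replace $\alpha^{m+1}$ by $\alpha^{m+1}\wedge\Delta$ and $\beta^m$ by $\beta^m\vee\Lambda$. Sort the lists again.

   (b) *Contract.* With $\alpha^0=+\infty$ and $\beta^{n+4}=-\infty$, simultaneously set
   $$\alpha^i\leftarrow\alpha^i\vee(\alpha^{i-1}\wedge\beta^i),\qquad \beta^i\leftarrow\beta^{i+1}\vee(\beta^i\wedge\alpha^i)\qquad(1\le i\le n+3).$$
   Then replace each $\beta^i$ by $\beta^i\vee0$, and reset $\alpha^i=0$ on the penalty accounts.

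3. In each period, order the equal-weight average of the orders of all $N=2n^2(n+3)$ candidates.

The $j$th candidate has order $j$, because its band is a function of $X^{j-1}$. The procedure uses no value function and needs no estimate of the optimal cost.

**Proposition 2.** *For every horizon, lead time and demand process in the model of Section 2, the policy of Procedure 2 satisfies*
$$J\le\Big(1+\frac{3\rho}{n}\Big)\Big(1+\frac{2\rho}{n}\Big)\mathrm{OPT}.$$
*In particular, for $0<\varepsilon\le1$ and $n=\lceil6\rho/\varepsilon\rceil$, an average of $O((\rho/\varepsilon)^3)$ balancing policies has cost at most $(1+\varepsilon)\mathrm{OPT}$.*

**Remark 2.** The proof bounds the mean of the candidates' costs, so some single candidate also meets the bound. Averaging attains the bound without identifying that candidate. Optimizing the true expected cost over nonnegative weights that sum to one, in the spirit of Cui et al. (2025), is a convex problem and can only improve it.

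### 3.3 Implementation by simulation

A *conditional simulator* takes the information at time $t$ and returns an independent draw of the whole scenario from its conditional law. The draw includes all demands and all later information. We count arithmetic operations on real numbers at unit cost.

**Proposition 3.** *Suppose that $d_1+\dots+d_T\le\bar D$ almost surely and that a conditional simulator is available. For $0<\varepsilon\le1$ and $\delta>0$, let*
$$n=\lceil6\rho/\varepsilon\rceil,\qquad M=\big\lceil(6(n+1)T\rho p_1\bar D/\delta)^2\big\rceil .$$
*Replacing each conditional expectation in Procedure 2 by an average over $M$ simulated scenarios gives a randomized policy with*
$$J\le(1+\varepsilon)\mathrm{OPT}+\delta .$$
*It uses at most $(1+TM)^N$ simulator calls, and its arithmetic work is larger by a factor polynomial in $T$, $M$ and $N$.*

**Remark 3.** The exponent $N$ depends only on $\rho/\varepsilon$, and not on $\delta$ or $L$. For fixed $\rho$, we therefore have a polynomial-time approximation scheme on every family of instances with a known inverse-polynomial lower bound on $\mathrm{OPT}/(p_1\bar D)$. The exponent is large, and we do not claim that the nested implementation is practical.

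## 4 Limits of Averaging

We now show that both the dependence on $\rho$ and the nesting of forecasts are needed. All instances in this section have $L=1$, $I_0=0$ and at most one unit of demand. Their costs are $p_t=1$, $h_t=0$ for $t<T$, and $h_T=\rho-1$.

**Proposition 4.**

*(a) For $\rho=5$ and every $T$, there is an instance on which the dual-balancing policy of Levi, Janakiraman and Nagarajan (2008) has cost at least $(2^T-1)\mathrm{OPT}$.*

*(b) For every $\rho\ge2$ and every order-1 policy, there is an instance with*
$$J\ge\frac{\rho-1}{4\log_2(\rho-1)+7}\,\mathrm{OPT}.$$

On the instances of part (a), the zero-band policy has ratio at most 10, by Proposition 1. Part (b) uses an unknown revelation date, as in lower bounds for ski rental (Karlin et al., 1994).

**Proposition 5.** *For every $k\ge1$, every $\rho\ge k+2$ and every policy of order $k$, there is an instance with $T=k+2$ and*
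$$J\ge\frac{(\rho-1)^{1/2^{k+1}}}{2k+1}\,\mathrm{OPT}.$$

Thus no fixed average of candidates of bounded order has a constant guarantee, however many candidates it contains. This separates lost sales from backlogging, where order 1 gives a factor of 2 for all cost ratios.

**Remark 4.** Propositions 4(b) and 5 also hold for constant $h$ and $p$, up to a factor arbitrarily close to one. Append $T'$ periods without demand, and set $h=(\rho-1)/(T+T')$. An unsold unit then costs at least $(\rho-1)T'/(T+T')$. Each comparison policy in the proofs orders at most one unit, so its cost increases by at most $hT$. Now let $T'\to\infty$.

## 5 Extensions

The first extension allows order capacities. It uses the forced-shortage accounting of Levi, Roundy, Shmoys and Truong (2008).

**Proposition 6.** *Suppose that orders must satisfy $q_t\le u_t$ for given finite numbers $u_t$. With the modified function $U_t$ of Appendix A6, Propositions 1 and 2 hold with $\mathrm{OPT}$ taken over policies that respect the capacities.*

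The second extension concerns long undiscounted horizons, for which $\rho$ is large. If stock can occasionally be written off, the shifting argument of Baker (1994) removes the dependence on the horizon.

**Proposition 7.** *Let $h_t=h$ and $p_t=p$ with $h\le p$, and suppose that stock can be written off at a unit cost $c\in[0,p]$. For $0<\varepsilon\le1$, let $W=\lceil2p/(h\varepsilon)\rceil$. Write off all stock every $W$ periods, with a uniformly random offset, and apply Proposition 2 to each resulting block.*

*Then each block uses $O(\varepsilon^{-6})$ candidates, for all $T$, $L$ and $p/h$. The expected cost, including write-offs, is at most $(1+\varepsilon)^2\mathrm{OPT}$, where $\mathrm{OPT}$ is the optimal cost without write-offs.*

## 6 Concluding Remarks

Under the cost assumptions of Section 2, an equal-weight average of $O((\rho/\varepsilon)^3)$ balancing policies is within a factor $1+\varepsilon$ of the optimal lost-sales policy, for any exogenous demand process and lead time. Each candidate makes a newsvendor-like trade-off, and the bands carry what earlier candidates have revealed about each scenario. The lower bounds show that this exchange of information is needed, since averaging candidates of any fixed order cannot give a guarantee independent of $\rho$.

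Three questions remain open. First, the order needed for a constant guarantee lies between $\Omega(\log\log\rho)$ and $O(\rho^3)$, and we do not know its true growth. Second, for undiscounted constant costs without write-offs, we do not know whether a bounded ratio $p/h$ permits a number of candidates independent of the horizon. Third, our information is exogenous, so learning from censored sales is not covered. We have also not tested the procedure numerically.

## Appendix A: Proofs

### Appendix A1: Proof of Proposition 1

Let $S_t=\{Y_t>Y_t^*\}\in\mathcal F_t$, and abbreviate $O_t=O_t(Y_t)$ and $U_t=U_t(Y_t)$.

Consider the holding account of period $s$. Its overordering violation is the length of the interval $(D_s-\alpha_s,Y_s]$. The "in" part lies at or below $Y_s^*$, and the "out" part lies above $Y_s^*$. Cut the interval at $0=Y_0\le Y_1\le\dots\le Y_s$.

The piece below zero is "in". The piece within $(Y_{t-1},Y_t]$ is the one counted by $O_t$. On $S_t^c$, that piece is also "in", because $Y_t\le Y_t^*\le Y_s^*$. Therefore
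$$O^{\rm out}\le\sum_t\mathbb E[O_t\mathbf 1_{S_t}],\qquad O^{\rm in}\ge\sum_t\mathbb E[O_t\mathbf 1_{S_t^c}].$$

Now consider either account $e$ of period $s$. Its underordering violation is the length of $(\beta_e,\Lambda_s]$, and the "in" part lies at or below $\Lambda_s^*$. Cut the interval at $0=\Lambda_0\le\dots\le\Lambda_s$.

The piece within $(\Lambda_{t-1},\Lambda_t]$ has length $(\Delta_t-\Lambda_{t-1}\vee\beta_e)^+$ and is counted by $U_t$. If it is nonempty, its upper end is $\Delta_t$. On $S_t$ we have $\Delta_t<\Delta_t^*\le\Lambda_s^*$, so the piece is "in". Therefore
$$U^{\rm in}\ge\sum_t\mathbb E[U_t\mathbf 1_{S_t}],\qquad U^{\rm out}\le\sum_t\mathbb E[U_t\mathbf 1_{S_t^c}].$$
These four inequalities and the definition of $\xi$ give (2).

Put $v=O^{\rm in}+U^{\rm in}$. It follows from (2) that
$$\langle(\alpha-\Delta)^+\rangle\le v+\xi,\qquad\langle(\Lambda-\beta)^+\rangle\le v+\xi. \tag{3}$$

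For the zero band, $O_t$ and $U_t$ are conditional expectations of functions of the demands and the earlier orders, so the policy has order 1. By (1), (3) and $\xi=0$,
$$J\le2v\le2\langle(-\Delta^*)^+\rangle+2\langle\Lambda^*\rangle\le2(J^*-P^*)+2\rho P^*\le2\rho J^*.$$
Taking the infimum over comparison policies completes the proof. ∎

### Appendix A2: Proof of Proposition 2

We prove a stronger statement, which is also needed in Appendix A3. Suppose that every candidate has imbalance at most $\xi$ with respect to its band. Then, for every comparison policy, the average satisfies
$$J\le\Big(1+\frac{3\rho}n\Big)\Big[\Big(1+\frac{2\rho}n\Big)J^*+2(n+1)\xi\Big]. \tag{4}$$

**Step 1: A family of potentials.** For $m=1,\dots,n+2$, define
$$\Psi_m=\Big\langle\sum_{i\le m}\big[(\Delta^*-\alpha^i)^++(\Lambda^*-\beta^i)^+\big]+\sum_{i>m}\big[(\alpha^i-\Delta^*)^++(\beta^i-\Lambda^*)^+\big]\Big\rangle\ge0 .$$
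Initially all entries are zero. A term with $i\le m$ is then at most $2\Lambda^*$, and a term with $i>m$ is at most $\Lambda^*-\Delta^*$. By (1), the initial value satisfies
$$\Psi_m\le2\rho(n+3)J^*. \tag{5}$$

For a fixed account and scenario, introduce the counts
$$a(\ell)=\#\{i:\alpha^i>\ell\},\qquad b(\ell)=\#\{i:\beta^i>\ell\}\qquad(\ell\in\mathbb R).$$
Because the lists are sorted, the expression inside the angle brackets equals
$$\int_{\ell<\Delta^*}(m-a)^+\,d\ell+\int_{\ell>\Delta^*}(a-m)^+\,d\ell+\int_{\ell<\Lambda^*}(m-b)^+\,d\ell+\int_{\ell>\Lambda^*}(b-m)^+\,d\ell. \tag{6}$$
We call the first two integrals the $a$-part and the last two the $b$-part.

**Step 2: Widening.** Consider a candidate at level $j$. Its update lowers $a$ by one on $[\Delta,\alpha^{j+1})$, where previously $a\ge j+1$. It raises $b$ by one on $[\beta^j,\Lambda)$, where previously $b\le j-1$. Reading off (6) and applying $\langle\cdot\rangle$ gives two facts.

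- The $a$-part changes by exactly $-O^{\rm in}$ if $m\le j$. For every $m$, it increases by at most $O^{\rm out}$.
- The $b$-part changes by exactly $-U^{\rm in}$ if $m\ge j$. For every $m$, it increases by at most $U^{\rm out}$.

Hence $\Psi_j$ decreases by $v=O^{\rm in}+U^{\rm in}$. For $m<j$, the change in $\Psi_m$ is at most $U^{\rm out}-O^{\rm in}$. For $m>j$, it is at most $O^{\rm out}-U^{\rm in}$. By (2), each of these is at most $\xi$.

**Step 3: Contraction.** The simultaneous assignment in step 2(b) replaces $(a,b)$ by $(a+1,b-1)$ wherever $b>a$, and changes nothing elsewhere. To check this, note that the new value of $a$ is at least $i$ exactly when $a\ge i$, or when $a\ge i-1$ and $b\ge i$. The new value of $b$ is at least $i$ exactly when $b\ge i+1$, or when $b\ge i$ and $a\ge i$.

At a point where $b>a$, the total integrand in (6) changes by
$$\mathbf 1\{a\ge m\}-\mathbf 1\{\ell<\Delta^*\}+\mathbf 1\{\ell<\Lambda^*\}-\mathbf 1\{b>m\}=\mathbf 1\{\Delta^*\le\ell<\Lambda^*\}-\mathbf 1\{a<m<b\}.$$
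The set $\{a<m<b\}$ is the interval $[\alpha^m,\beta^{m+1})$, and it lies within $\{b>a\}$. Thus $\Psi_m$ changes by at most $J^*-G_m$, where
$$G_m=\langle(\beta^{m+1}-\alpha^m)^+\rangle$$
is evaluated just before the contraction.

The two final resets keep the lists sorted and cannot increase $\Psi_m$. This is because $\Lambda^*\ge0$ on all accounts and $\Delta^*=0$ on penalty accounts.

**Step 4: Averaging over rounds.** Let $\bar G_m$, $\bar\alpha_i$ and $\bar\beta_i$ be the averages over rounds of $G_m$, $\langle\alpha^i\rangle$ and $\langle\beta^i\rangle$, all evaluated just before contraction. Let $\bar v_m$ and $\bar J_m$ be the averages of $v$ and of the cost over all candidates at level $m$. Set $\bar v_1=\bar v_{n+2}=0$.

A round contains $2n$ candidates, two at each level. We sum Steps 2 and 3 over the $n(n+3)$ rounds, and use (5) and $\Psi_m\ge0$. This gives
$$\bar G_m+2\bar v_m\le K:=\Big(1+\frac{2\rho}n\Big)J^*+2n\xi\qquad(1\le m\le n+2). \tag{7}$$

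**Step 5: The costs of the candidates.** During step 2(a), each order statistic $\alpha^i$ can only decrease, and each $\beta^i$ can only increase. By (3), a candidate at level $m$ therefore satisfies
$$-\langle\Delta\rangle\le-\langle\alpha^{m+1}\rangle+v+\xi,\qquad\langle\Lambda\rangle\le\langle\beta^m\rangle+v+\xi, \tag{8}$$
where the lists are evaluated just before that round's contraction.

On penalty accounts, $\beta^m=(\beta^m-\alpha^{m-1})^+$. Restricting the second bound in (3) to these accounts gives $P\le G_{m-1}+v+\xi$. By (1), we obtain a second estimate,
$$\langle\Lambda\rangle\le\rho\,(G_{m-1}+v+\xi). \tag{9}$$

We bound $\langle\Lambda\rangle$ by (9) for $m=2,3$ and by (8) for $m\ge4$. We bound $-\langle\Delta\rangle$ by (8) at every level. Summing gives
$$\sum_{m=2}^{n+1}\bar J_m\le\sum_{m=4}^{n+1}\bar\beta_m-\sum_{m=3}^{n+2}\bar\alpha_m+2\sum_{m=3}^{n+1}\bar v_m+\bar v_2+\rho(\bar G_1+\bar v_2+\bar G_2+\bar v_3)+2(n+\rho)\xi .$$

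Since $\bar\beta_i\ge0$, the first two sums together are at most
$$\sum_{m=3}^{n+2}(\bar\beta_{m+1}-\bar\alpha_m)\le\sum_{m=3}^{n+2}\bar G_m .$$
By (7), the first three sums therefore total at most $nK$. Since $\rho\ge1$, the next two terms are at most
$$\rho\big(\bar G_1+(\bar G_2+2\bar v_2)+\bar v_3\big)\le3\rho K .$$
Consequently,
$$\frac1n\sum_{m=2}^{n+1}\bar J_m\le\Big(1+\frac{3\rho}n\Big)(K+2\xi).$$

The left side is the mean cost of all the candidates, so convexity gives (4). Setting $\xi=0$ and taking the infimum over comparison policies proves the first claim. The second follows from $(1+\varepsilon/2)(1+\varepsilon/3)\le1+\varepsilon$. ∎

### Appendix A3: Proof of Proposition 3

Give every candidate an independent random seed in every period, and add the seeds of periods $1,\dots,t$ to $\mathcal F_t$. Every original policy remains adapted, so (4) applies in the enlarged model with the original comparison policies.

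At time $t$, candidate $j$ uses its seed to draw $M$ independent continuations of the scenario, together with fresh future seeds for candidates $1,\dots,j-1$. Along each continuation, it keeps the orders that those candidates have already placed and computes their remaining orders recursively. This determines its band on that continuation.

It thereby obtains $M$ conditionally independent copies of the integrand of $O_t(y)-U_t(y)$. They have the correct conditional law, because the band does not depend on the candidate's own seeds. The candidate chooses the smallest root of the sample mean in $[Y_{t-1},\bar D]$. A root exists, since the integrand is nonpositive at $Y_{t-1}$ and nonnegative at $\bar D$.

Let $w=\sum_ew_e\le\rho p_1$. At $y=Y_{t-1}$, the integrand lies in $[-w\bar D,0]$. It is piecewise linear in $y$, with slope in $[0,2w]$. The uniform error of the sample mean is at most its error at $Y_{t-1}$ plus the integral of the absolute error in its slope.

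Bounding each expected error by a standard deviation, we find that the expected uniform error is at most
$$\frac{w\bar D}{2\sqrt M}+\frac{w\bar D}{\sqrt M}\le\frac{2\rho p_1\bar D}{\sqrt M}.$$
Thus $\xi\le2T\rho p_1\bar D/\sqrt M$. Since $1+3\rho/n\le3/2$, the additive term in (4) is at most $3(n+1)\xi\le\delta$.

Let $C_j$ bound the number of simulator calls needed to run the first $j$ candidates along one scenario. Then $C_0=0$, and we may take
$$C_j=C_{j-1}+TM(1+C_{j-1}).$$
Hence $1+C_N=(1+TM)^N$. The remaining work consists of list updates and of finding roots of piecewise linear functions with $O(TM)$ breakpoints. ∎

### Appendix A4: Proof of Proposition 4

Write $H=\rho-1$. A single customer arrives in a period $\tau\in\{0,\dots,T\}$, and $d_t=\mathbf 1\{\tau=t\}$ for $t\geq1$. The value $\tau=0$ means that the customer came before any order could arrive, and this loss is not charged.

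With $L=1$, the decision maker knows at time $t$ whether $\tau=s$ for each $s\le t-2$. If $\tau=t-1$, the order $q_t$ is placed before the customer has been observed and is never sold. It then costs $Hq_t$.

**(a)** Let $H=4$ and $\mathbb P(\tau=t)=\pi_04^t$, where $\pi_0$ is the normalizing constant. There is no other information. While no customer has been observed, dual-balancing solves
$$4\cdot4^{t-1}q_t=4^t(1-Y_{t-1}-q_t).$$
Hence $q_t=2^{-t}$ and $1-Y_t=2^{-t}$. The expected cost is
$$\sum_{t=1}^T2\pi_04^t2^{-t}=4\pi_0(2^T-1).$$
Ordering one unit at time 1, and nothing later, costs $4\pi_0$.

**(b)** Choose $T\ge1$ with $2^T\ge H^2$, and let $\mathbb P(\tau=t)=\pi_02^t$. For $u=1,\dots,T$, instance $u$ additionally reveals $\tau$ just after decision $u$.

Until the revelation, all these instances have the same order-1 forecasts. So there are numbers $z_t$, common to the instances, such that $z_t$ is the expected order at time $t\le u$ when no customer has been observed.

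In instance $u$, ordering one unit immediately costs $\pi_0H$. Waiting for the revelation and then ordering exactly as needed costs at most $\pi_02^{u+1}$. The given policy pays at least $\pi_0H2^{u-1}z_u$. If its ratio is at most $C$ on all these instances, then
$$z_u\le C\min(2^{1-u},4/H).$$
Splitting the sum at $u=\lceil\log_2H\rceil$ gives $\sum_uz_u\le C(4\log_2H+6)/H$.

In instance $T$, the policy also pays at least $\pi_02^T(1-\sum_uz_u)$ for lost sales. Thus $1-\sum_uz_u\le CH2^{-T}\le C/H$. Adding the two bounds gives $C\ge H/(4\log_2H+7)$. ∎

### Appendix A5: Proof of Proposition 5

We use the single-customer model of Appendix A4, with $H=\rho-1$ and $T=k+2$. We call decision $t$ *stage* $j=k+2-t$, so the stages run from $k+1$ down to $0$. Put
$$\eta_j=H^{-1/2^j},\qquad c_j=\frac1{2H\eta_j}\qquad(0\le j\le k+1).$$
Then $c_0=1/2$, $c_j\le1/2$ and $c_j=\eta_jc_{j-1}$.

**The two instances.** Let $x_0,\dots,x_{k-1}$ be independent bits with $\mathbb P(x_{j-1}=1)=\eta_j$. The two instances differ only in a further, deterministic bit $x_k\in\{0,1\}$.

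There is no signal at stage $k+1$. At stage $j\in\{1,\dots,k\}$, the signal equals $x_{j-1}$ if $x_j=0$, and is blank if $x_j=1$. At stage $0$, the bit $x_0$ is revealed.

Independently of the bits, $\tau=k+1-j$ with probability $c_j/H$, for $j=1,\dots,k+1$. The remaining probability is at least $1/2$, because $H\ge k+1$. On the remaining event, $\tau=k+1$ if $x_0=1$, and $\tau=k+2$ if $x_0=0$.

**The first order has the same law in both instances.** We claim that, for $r\le k-1$, $X^r$ is a function of $(\tau,x_0,\dots,x_r)$, and that this function is the same in both instances. The claim is clear for $r=0$.

Suppose that it holds for $r-1$. Signals at stages above $r$ are functions of $x_r,\dots,x_k$, which are independent of $(\tau,x_0,\dots,x_{r-1})$. The signal at stage $r$ reveals $x_r$. Therefore, at every time, the conditional law of $(\tau,x_0,\dots,x_{r-1})$ depends only on the demand observations and on the signals received at stages $r$ and below. It depends on them in the same way in both instances. This proves the claim for $r$.

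It follows that $f_1^k$, which is the unconditional law of $X^{k-1}$, is the same in both instances. The first order of the policy therefore has a common mean $y$.

**The instance $x_k=1$.** Let $z_j$ be the order at stage $j$ when no customer has been observed. It is a function of the signals at stages $j$ and above, and of the policy's randomization. Put $m_j=(1-z_{k+1}-\dots-z_j)^+$.

Counting the orders that are never sold and the loss at $\tau=k+1$ gives
$$J\ge\mathbb E\Big[\sum_{j=1}^{k+1}c_jz_j+c_0x_0m_1\Big]. \tag{10}$$
Conditionally on $x_j=1$, the pair $(z_j,m_j)$ is independent of $x_{j-1}$. Hence, for $1\le j\le k$,
$$\mathbb E[c_jz_j+c_{j-1}x_{j-1}m_j]\ge c_j\,\mathbb E[x_j(z_j+m_j)]\ge c_j\,\mathbb E[x_jm_{j+1}].$$
Applying this for $j=1,\dots,k$ in (10) gives $J\ge c_k(1-y)$.

Ordering one unit immediately costs $c_{k+1}$. The ratio in this instance is therefore at least $(1-y)s$, where $s=1/\eta_{k+1}$.

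**The instance $x_k=0$.** By (10), $J\ge c_{k+1}y=sy/(2H)$.

Consider the following comparison policy. It waits while the signals equal $0$, and orders one unit at the first signal equal to $1$. If all the bits are $0$, it orders one unit at stage $0$. It never orders after the customer has been observed. No blank signal occurs before it orders.

This policy orders at stage $j\in\{1,\dots,k\}$ with probability at most $\eta_j$. An order at stage $0$ is always sold, and sales can be lost only if $1\le\tau\le k$. Its cost is therefore at most
$$\sum_{j=1}^k\Big(\eta_jc_j+\frac{c_j}H\Big)\le\frac kH .$$
The ratio in this instance is at least $sy/(2k)$.

Finally, $\max\{(1-y)s,\;sy/(2k)\}\ge s/(2k+1)$ for every $y$. ∎

### Appendix A6: Proof of Proposition 6

For $s\ge t$, let $\Lambda_s^t(y)$ be the total demand lost through period $s$ if $Y_t=y$ and all later orders are at capacity. Let $\Lambda_s^0$ be the corresponding loss when every order is at capacity. Define
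$$U_t(y)=\mathbb E_t\sum_{e:\,t(e)\ge t}w_e\Big[\big(\Lambda^t_{t(e)}(y)-\beta_e\big)^+-\big(\Lambda^t_{t(e)}(Y_{t-1}+u_t)-\beta_e\big)^+\Big].$$
This function is continuous and nonincreasing, and it vanishes at $Y_{t-1}+u_t$. A feasible balance point therefore exists.

In Appendix A1, cut the underordering interval of period $s$ at
$$\Lambda_s^0\le\Lambda_s^1(Y_1)\le\dots\le\Lambda_s^s(Y_s)=\Lambda_s .$$
The piece below $\Lambda_s^0$ is "in", since every feasible policy loses at least that much.

The piece with upper end $\Lambda_s^t(Y_t)$ is the one counted by $U_t$. If it is nonempty, then for some $r$ with $t\le r\le s$, its upper end equals
$$D_r-Y_t-u_{t+1}-\dots-u_r .$$
On $S_t$, this is at most $D_r-Y_r^*\le\Lambda_s^*$, so the piece is "in". Thus (2) holds for every feasible comparison policy.

The rest of Appendices A1 and A2 is unchanged, and an average of feasible policies is feasible. ∎

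### Appendix A7: Proof of Proposition 7

Each block is an instance of the model of Section 2 with at most $W$ periods. Every block except the first starts with zero stock. If a block ends in a write-off, its last holding cost is $h+c$. Its cost ratio is at most
$$1+\frac{hW+c}p\le3+\frac2\varepsilon .$$
Proposition 2 therefore achieves a factor $1+\varepsilon$ in each block with $O(\varepsilon^{-6})$ candidates. The blocks do not interact, because information is exogenous.

Take any policy without write-offs, with cost $J^*$, and use its orders in the blocks. The resulting inventory never exceeds $I_t^*$. A write-off after period $t$ then costs at most $cI_t^*$, and it increases the lost sales of the next block by at most $I_t^*$.

Each period ends a block for at most one of the $W$ offsets. Averaged over offsets, the sum of the optimal block costs is therefore at most
$$J^*+\frac{c+p}W\sum_t\mathbb E I_t^*\le\Big(1+\frac{c+p}{hW}\Big)J^*\le(1+\varepsilon)J^* .$$
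Taking the infimum over comparison policies completes the proof. ∎
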